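\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dto}{\rightsquigarrow}

\begin{document}

\title[Observations ruled out by a fitted GEV]{On the observations that a fitted Generalized Extreme-Value distribution rules out}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Generalized Extreme-Value (GEV) distribution fitted by maximum likelihood usually has a finite endpoint, and the next observation may fall beyond it. We find the asymptotics of the probability of this event for every shape parameter $\gamma>-1$. There are five regimes, each with an explicit constant. Along an infinite sample, the event occurs finitely often if and only if the family is differentiable in quadratic mean at the true parameter. For $\gamma<-1/2$, a fixed proportion of all records is ruled out in advance, and we compute this proportion. For maxima of Gaussian blocks of any fixed size, the probability that a new record has been ruled out tends to one.
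\end{abstract}

\maketitle

\section{Introduction}

When the support of a distribution depends on its parameter, estimating the parameter amounts to declaring some outcomes impossible. Later data may prove the declaration wrong. A prominent example is the Generalized Extreme-Value family, with parameter $\theta=(\gamma,\mu,\sigma)$ and distribution function
\begin{equation}\label{eq:gev}
 G_\theta(x)=e^{-u},\qquad u=u_\theta(x)=(1+\gamma z)^{-1/\gamma},\qquad z=(x-\mu)/\sigma,
\end{equation}
on the support $S_\theta=\{x:1+\gamma z>0\}$, where $u=e^{-z}$ if $\gamma=0$. The point $\omega(\theta)=\mu-\sigma/\gamma$ is an upper endpoint if $\gamma<0$ and a lower endpoint if $\gamma>0$.

The 2021 heatwave in the Pacific Northwest exceeded the upper endpoint of a GEV model fitted to the preceding years \citep{philip}. Such ``impossible'' events have since been studied with climate simulations and station data \citep{zeder,wehner}. They also make the cross-validated log-likelihood infinite \citep{youngman}. We ask how often they occur when the model is exactly right, and whether they ever stop occurring.

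The existing likelihood theory does not answer these questions. \citet{dombry} proved consistency of the maximum likelihood estimator for $\gamma>-1$. \citet{BS} proved asymptotic normality for $\gamma>-1/2$, and showed that this is exactly the range in which the family is differentiable in quadratic mean. \citet{DF} treated block maxima. A step in the proof of B\"ucher and Segers is to bound the mass that lies outside the supports of nearby distributions. Their bound shows that the mass missed by the fitted support is $o_\Prob(1/n)$. It does not give the expectation of that mass, which for $\gamma\ge0$ turns out to be determined by rare samples. For $\gamma\le-1/2$, the relevant weak limits go back to \citet{W72,W74} for location families and to \citet{smith} for families with further parameters. We derive them afresh, since we need uniform integrability as well, and since B\"ucher and Segers question a uniformity argument in the latter paper.

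We obtain the exact first-order asymptotics of the probability of an impossible observation for $-1<\gamma<0$, and of its logarithm for $\gamma\ge0$. As a consequence, differentiability in quadratic mean can be read off from a single infinite sample: it holds precisely when the successive fits are contradicted only finitely often. To our knowledge, neither the rates nor this equivalence have been found before.

Two observations drive the proofs. For $\gamma>-1/2$, the singular part of the score can only push the fitted endpoint outwards. This yields a one-sided linearization of the estimator, valid far into the tails although the score has no exponential moments. For $\gamma<-1/2$, the required probability becomes the probability that a L\'evy process without positive jumps is positive at an exponential time, for which there is a formula.

As in \citet{BS}, the observations are independent, the true parameter is fixed, and the likelihood is maximized over a compact set. Section~\ref{sec:gen} sets up the problem and explains the link with differentiability in quadratic mean in location families. The main results are in Section~\ref{sec:gev}, and Section~\ref{sec:gauss} treats a misspecified model. Proofs are given in Appendices~\ref{app:loc} to~\ref{app:rest}.

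\section{Impossible observations under a support-determining parameter}\label{sec:gen}

Let $(P_\theta:\theta\in\Theta)$ be a family of distributions on $\R$ with densities $p_\theta$, log-densities $\ell_\theta$ and supports $S_\theta=\{p_\theta>0\}$. Let $X_1,X_2,\ldots$ be independent with law $P$, let $\Pn$ be the empirical measure of the first $n$ of them, and let $\hat\theta_n$ be a measurable maximizer of $\Pn\ell_\theta$. Call $X_{n+1}$ \emph{impossible} if $X_{n+1}\notin S_{\hat\theta_n}$. Put
\[
 \Delta_n=P(\R\setminus S_{\hat\theta_n}),\qquad q_n=\E\Delta_n,\qquad
 N_n=\sum_{j=1}^n\ind(X_{j+1}\notin S_{\hat\theta_j}).
\]
Thus $q_n$ is the probability that $X_{n+1}$ is impossible, and $N_\infty$ counts all impossible observations. Except in Section~\ref{sec:gauss}, we take $P=P_{\theta_0}$.

The fitted support contains the sample. If the supports are intervals, every impossible observation is therefore an upper or a lower record, and $q_n\le2/(n+1)$. Whether $\E N_\infty=\sum q_n$ is finite depends on how far the fitted endpoint stays from the extreme observation. In location families, the Fisher information decides.

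\begin{proposition}[Location families]\label{prop:loc}
Let $f$ be a continuous log-concave density that vanishes on $(-\infty,0]$ and is positive and continuously differentiable on $(0,\infty)$. Put $\psi=f'/f$, and assume that $\psi(x)=O(1/x)$ as $x\downarrow0$ and $\int_1^\infty\psi^2f<\infty$. In the family $p_\theta=f(\,\cdot-\theta)$, $\theta\in\R$, we have $\E N_\infty<\infty$ if and only if the family is differentiable in quadratic mean.
\end{proposition}

The mechanism is Hardy's inequality. A point at distance $y$ from the true endpoint is excluded by $O(y^{-2})$ of the fits on average, and $\int f(y)y^{-2}\,dy$ is at most the Fisher information. The proof is in Appendix~\ref{app:loc}.

\section{Impossible observations for the GEV family}\label{sec:gev}

Let $\Theta\subset(-1,\infty)\times\R\times(0,\infty)$ be compact, with $\theta_0=(\gamma_0,\mu_0,\sigma_0)$ in its interior. For $\gamma_0<0$, write $\alpha=1/|\gamma_0|$. The result involves two constants.

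For $\gamma_0>-1/2$, $\gamma_0\ne0$, define $v$ by
\begin{equation}\label{eq:v}
 \frac1v=\frac{(1+\gamma_0)^2}{\gamma_0^2}\Bigl[\Gamma(1+2\gamma_0)-\Gamma(1+\gamma_0)^2
 -\frac6{\pi^2}\bigl\{\Gamma'(1+\gamma_0)-\Gamma(1+\gamma_0)\Gamma'(1)\bigr\}^2\Bigr].
\end{equation}
For $\gamma_0=0$, put $1/v=11\pi^4/360-6\zeta(3)^2/\pi^2\approx2.098$. In the two cases, $v$ is the asymptotic variance of $\gamma_0\,\omega(\hat\theta_n)/\sigma_0$ and of $\hat\gamma_n$, respectively.

For $1<\alpha<2$ and $\operatorname{Re}\lambda\ge0$, put
\begin{equation}\label{eq:phi}
 \varphi_\alpha(\lambda)=\alpha\int_0^\infty\Bigl\{e^{-\lambda/(y-1)}\ind(y>1)-1+\frac\lambda y\Bigr\}y^{\alpha-1}\,dy.
\end{equation}
On $[0,\infty)$ this function is strictly convex, starts at $-1$ and tends to infinity. It therefore has a unique positive zero $\lambda_\alpha$, and
\[
 c_\alpha=\frac1{\lambda_\alpha\,\varphi_\alpha'(\lambda_\alpha)}\in(0,1).
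\]

\begin{theorem}[Probability of an impossible observation]\label{thm:main}
Let $X_1,X_2,\ldots$ be independent with distribution $G_{\theta_0}$, and let $\hat\theta_n$ be any maximum likelihood estimator over $\Theta$. As $n\to\infty$,
\begin{align*}
 \textup{(i)}\quad&\log q_n\sim-\Bigl(1+\frac1{2\gamma_0}\Bigr)\Bigl(\frac{\gamma_0n}v\Bigr)^{1/(1+2\gamma_0)}&&\text{if }\gamma_0>0,\\
 \textup{(ii)}\quad&\log q_n\sim-\frac32\Bigl(\frac nv\Bigr)^{1/3}&&\text{if }\gamma_0=0,\\
 \textup{(iii)}\quad&q_n\sim\frac{\Gamma((\alpha+1)/2)}{2\sqrt\pi}\Bigl(\frac{2v}n\Bigr)^{\alpha/2}&&\text{if }-1/2<\gamma_0<0,\\
 \textup{(iv)}\quad&q_n\sim\frac1{2n\log n}&&\text{if }\gamma_0=-1/2,\\
 \textup{(v)}\quad&q_n\sim\frac{c_\alpha}n&&\text{if }-1<\gamma_0<-1/2.
\end{align*}
\end{theorem}

Parts (i)--(iii) are proved in Appendix~\ref{app:reg} and parts (iv)--(v) in Appendix~\ref{app:nonreg}. The series $\sum q_n$ converges in the first three cases only. In the other two, the count obeys a law of large numbers.

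\begin{theorem}[Number of impossible observations]\label{thm:count}
In the setting of Theorem~\ref{thm:main}, $\E N_\infty<\infty$ if $\gamma_0>-1/2$. Otherwise, with convergence in $L_1$,
\[
 \frac{N_n}{\log\log n}\to\frac12\quad\text{if }\gamma_0=-\tfrac12,\qquad
 \frac{N_n}{\log n}\to c_\alpha\quad\text{if }-1<\gamma_0<-\tfrac12.
\]
Hence $N_\infty$ is almost surely finite if the GEV family is differentiable in quadratic mean at $\theta_0$, and almost surely infinite if it is not.
\end{theorem}

The last statement uses Proposition~3.2 in \citet{BS}, by which differentiability in quadratic mean is equivalent to $\gamma_0>-1/2$.

\begin{remark}
The number of upper records up to time $n$ is asymptotic to $\log n$, so $c_\alpha$ is the limiting proportion of them that are impossible. In terms of Tricomi's confluent hypergeometric function,
\[
 \varphi_\alpha(\lambda)=\alpha\Gamma(-\alpha)\,U(-\alpha,0,\lambda).
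\]
Indeed, both sides have second derivative $\alpha\int_0^\infty e^{-\lambda w}w^{1-\alpha}(1+w)^{\alpha-1}dw$, equal $-1$ at zero, and are $\alpha\Gamma(-\alpha)\lambda^\alpha+o(\lambda)$ at infinity. For $\gamma_0=-2/3$, one finds $\lambda_\alpha\approx0.84$ and $c_\alpha\approx0.33$.
\end{remark}

\begin{remark}
The exponent in (ii) comes from a compromise. An estimate $\hat\gamma_n\approx-t$ has probability about $e^{-nt^2/(2v)}$ and excludes a mass of about $e^{-1/t}$. The samples that matter thus have $t\approx(v/n)^{1/3}$, outside the range of the central limit theorem. The statements of Theorem~\ref{thm:main} are not uniform in $\gamma_0$: the power of $n$ in (i) tends to $1$ as $\gamma_0\downarrow0$, whereas it is $1/3$ at $\gamma_0=0$.
\end{remark}

\section{Impossible observations for Gaussian block maxima}\label{sec:gauss}

Under a correct model with $\gamma_0\ge-1/2$, the probability that a record is impossible tends to zero. This conclusion is not robust. It is reversed for maxima of Gaussian blocks, whose distribution is arbitrarily close to a Gumbel distribution if the blocks are long.

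Let $\Phi$ be the standard normal distribution function, fix $m\ge1$, and let $P$ have distribution function $\Phi^m$. The map $(\mu,\sigma)\mapsto P\ell_{(0,\mu,\sigma)}$ is strictly concave in $(\mu/\sigma,1/\sigma)$ and tends to $-\infty$ at the boundary. Let $\theta_*=(0,\mu_*,\sigma_*)$ be its maximizer.

\begin{proposition}[Fixed block size]\label{prop:gauss}
Let $\Theta\subset(-1,\infty)\times\R\times(0,\infty)$ be compact, with $\theta_*$ in its interior. For the GEV maximum likelihood estimator over $\Theta$, we have $nq_n\to1$ and
\[
 \Prob\bigl(X_{n+1}\text{ is impossible}\bigm|X_{n+1}>\max(X_1,\ldots,X_n)\bigr)\to1.
\]
\end{proposition}

The bulk of the data favours a negative shape, and only the largest observations keep the fitted endpoint from moving down. The endpoint then lies just above the sample maximum. No uniformity in $m$ is claimed.

\appendix

\section{Proof of Proposition~\ref{prop:loc}}\label{app:loc}

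In all proofs, $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line.

Take $\theta_0=0$ and put $I=\int\psi^2f$. The family is differentiable in quadratic mean if and only if $\sqrt f$ has a square-integrable derivative, that is, $I<\infty$. We have
\[
 \E N_\infty=\int_0^\infty f(y)\sum_{n\ge1}\Prob(\hat\theta_n>y)\,dy.
\]
Let $F$ be the distribution function of $f$, and put $h(y)=1-\int\{f(x)f(x-y)\}^{1/2}dx$.

\medskip\noindent\textit{Case $I<\infty$.}
By concavity, $\hat\theta_n>y$ implies $\prod_if(X_i-y)/f(X_i)\ge1$. By Markov's inequality for the square root, this has probability at most $(1-h(y))^n$. Further, $2h(y)\ge\sup_x|F(x)-F(x-y)|^2\ge c\min(y^2,1)$. Hardy's inequality for $\sqrt f$ now gives
\[
 \E N_\infty\le\int f/h\le C+C\int f(y)y^{-2}\,dy\le C(1+I).
\]

\medskip\noindent\textit{Case $I=\infty$.}
Since $\psi(x)=O(1/x)$, the function
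\[
 Q(y)=\int f(x)\min(x^{-2},y^{-2})\,dx=2\int_y^\infty F(x)x^{-3}\,dx
\]
tends to infinity as $y\downarrow0$. Splitting the squared Hellinger distance at $2y$ gives
\[
 2h(y)\le2F(2y)+\frac{y^2}4\int_y^\infty\psi^2f\le Cy^2Q(y),\qquad 0<y\le1.
\]

Next, let $S_n=\sum_{i\le n}\psi(X_i)$. Its summands are centered, and their negative parts are square integrable. Define $b_n>0$ by $nP\min(\psi^2,b_n|\psi|)=b_n^2$, so that $b_n^2\ge nb_1^2$. \citet{klass} shows that $\E|S_n|\ge cb_n$ for any centered i.i.d.\ sum. Hence $\E S_n^-\ge cb_n$. On the other hand, $S_n\ge\sum_i\min(\psi(X_i),b_n)$, and this sum has mean at least $-b_n$ and variance at most $b_n^2+Cn$. Thus $\E(S_n^-)^2\le Cb_n^2$, and the Cauchy--Schwarz inequality yields $\Prob(S_n<0)\ge c_0>0$ for all $n$.

The event $\{\min_iX_i>y,\ \sum_i\psi(X_i-y)<0\}$ implies $\hat\theta_n>y$, and it has probability at least $c_0$ under $P_y^n$. The total variation distance between $P_y^n$ and $P_0^n$ is at most $\{2nh(y)\}^{1/2}$. Hence $\sum_n\Prob(\hat\theta_n>y)\ge c/h(y)$ for small $y$. Near zero, $f$ is increasing, so $f(y)\ge F(y)/y$. For some $\delta>0$ we obtain
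\[
 \E N_\infty\ge c\int_0^\delta\frac{F(y)}{y^3Q(y)}\,dy=\frac c2\int_0^\delta\frac{-Q'(y)}{Q(y)}\,dy=\infty.\qquad\qed
\]

\section{Score functions and a deviation inequality}\label{app:dev}

In the notation of \eqref{eq:gev}, $p_\theta=\sigma^{-1}u^{1+\gamma}e^{-u}$ on $S_\theta$. We use the scores in the form given in Appendix~B of \citet{BS}:
\begin{equation}\label{eq:scores}
 \partial_\gamma\ell_\theta=(1-u)\Lambda-\frac z{1+\gamma z},\qquad
 \partial_\mu\ell_\theta=\frac{1+\gamma-u}{\sigma(1+\gamma z)},\qquad
 \partial_\sigma\ell_\theta=\frac{(1-u)z-1}{\sigma(1+\gamma z)},
\end{equation}
where $\Lambda=\partial_\gamma\log u=\int_0^zt(1+\gamma t)^{-2}dt$. Using $|t|\le|z|$ on the whole range of integration and $|t|\ge|z|/2$ on half of it, we get
\begin{equation}\label{eq:Lambda}
 0\le\Lambda\le\frac{z^2}{1+\gamma z},\qquad\text{and}\qquad
 \Lambda\ge\frac{z^2}{4(1+\gamma z)}\quad\text{if }\gamma z\le0.
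\end{equation}
The next lemma is a crude form of the usual Hellinger bracketing argument; compare \citet{WS}.

\begin{lemma}[Deviation inequality]\label{lem:dev}
For every $\gamma_0>-1$, there are $c,C>0$ such that
\[
 \Prob(\norm{\hat\theta_n-\theta_0}\ge t)\le Cn^Ce^{-cnt^2},\qquad n\ge2,\ t>0.
\]
\end{lemma}

\begin{proof}
Let $\theta$ range over a compact box that contains $\Theta$ and on which $\gamma>-1$ and $\sigma>0$. Since $(1+\gamma z)^{-1}=u^\gamma$ and $|z|\le|\log u|\max(1,u^{-\gamma})$, the scores are bounded by $C(u+1/u)^C$. For large $k$, the gradient of $\theta\mapsto p_\theta(x)^k$ is therefore bounded, uniformly in $x$, wherever $p_\theta(x)>0$. As $p_\theta(x)$ is continuous in $\theta$, it is H\"older continuous in $\theta$, uniformly in $x$. The bound on $|z|$ also gives $p_\theta(x)\le C(1+|x|)^{-1-\delta}$ for some $\delta>0$. Together, these facts show that
\[
 \int\sup_{\norm{\theta'-\theta}\le r}|p_{\theta'}(x)-p_\theta(x)|\,dx\le Cr^c.
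\]

The three partial derivatives of $G_\theta$ at $\theta_0$ are linearly independent functions of $x$. Indeed, up to constants and a common factor they are $1$, $z$ and $(1+\gamma z)\Lambda$, and the last is strictly convex in $z$. By identifiability and compactness, it follows that
\[
 1-\int\sqrt{p_\theta p_{\theta_0}}\ge\tfrac12\sup_x|G_\theta(x)-G_{\theta_0}(x)|^2\ge c\norm{\theta-\theta_0}^2.
\]
Cover $\{\theta\in\Theta:\norm{\theta-\theta_0}\ge t\}$ by at most $Cn^C$ balls centered in this set, so small that the supremum $\bar p$ of the densities in the ball with center $\theta$ satisfies $\int(\bar p-p_\theta)\le n^{-2}$. If $\hat\theta_n$ lies in this ball, then $\prod_i\bar p(X_i)/p_{\theta_0}(X_i)\ge1$. This has probability at most $(\int\sqrt{\bar p\,p_{\theta_0}})^n\le(1-ct^2+1/n)^n$. Sum over the balls.
\end{proof}

We now introduce a coordinate that measures how much the support has shrunk. For $\theta$ near $\theta_0$, put
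\[
 a=\gamma_0\{\omega(\theta)-\omega(\theta_0)\}/\sigma_0\quad\text{if }\gamma_0\ne0,\qquad a=-\gamma\quad\text{if }\gamma_0=0.
\]
We will complete $a$ to smooth local coordinates $\eta=(a,b)$ that vanish at $\theta_0$. Write $\hat\eta_n=(\hat a_n,\hat b_n)$ for the coordinates of $\hat\theta_n$. By Lemma~\ref{lem:dev}, $\hat\theta_n$ lies in any fixed small neighbourhood of $\theta_0$, except with exponentially small probability. The exceptional event is negligible in all five regimes, and we set $\hat\eta_n=0$ on it. Off that event, $\hat\theta_n$ solves the score equations and, for $\gamma_0\ne0$,
\begin{equation}\label{eq:Delta}
 \Delta_n=\ind(\hat a_n>0)\times
 \begin{cases}\exp(-\hat a_n^{-1/\gamma_0})&\text{if }\gamma_0>0,\\ 1-\exp(-\hat a_n^\alpha)&\text{if }\gamma_0<0.\end{cases}
\end{equation}

\section{Proof of Theorem~\ref{thm:main} in the regular case}\label{app:reg}

Let $\gamma_0>-1/2$. Take $b=(\gamma-\gamma_0,\sigma-\sigma_0)$ if $\gamma_0\ne0$ and $b=(\mu-\mu_0,\sigma-\sigma_0)$ if $\gamma_0=0$. We index all quantities by $\eta$, so that $u_0(X_1)$ is standard exponential. Let $J$ be the Fisher information matrix at $\eta=0$, and put
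\[
 \chi_\eta=e_1^TJ^{-1}\nabla\ell_\eta.
\]
If $\gamma_0\ne0$, then $\log u=-\gamma^{-1}\log(|\gamma|y/\sigma)$ with $y=|x-\omega(\theta)|$, and
\begin{equation}\label{eq:newscores}
 \partial_a\ell_\eta=\frac{\sigma_0}{\gamma_0\sigma}(1+\gamma-u)u^\gamma,\qquad
 \nabla_b\ell_\eta=\Bigl(-\frac{1+(1-u)\log u}\gamma-\frac{1-u}{\gamma^2},\ \frac{1-u}{\gamma\sigma}\Bigr).
\end{equation}

We first check that $(J^{-1})_{11}=v$. At $\eta=0$, each score has the form $g'(u)-g(u)$. The $b$-scores span the same space as those given by $g=u$ and $g=u\log u$. The $a$-score has $g=u^{1+\gamma_0}/\gamma_0$, or $g=-u(\log u)^2/2$ if $\gamma_0=0$. Under the exponential law, integration by parts gives $\E(g'-g)(\tilde g'-\tilde g)=\E g'\tilde g'$. So $1/(J^{-1})_{11}$ is the residual variance of $(1+\gamma_0)u^{\gamma_0}/\gamma_0$, respectively of $(\log u)^2/2$, after regression on $1$ and $\log u$. The second to fourth cumulants of $\log u$ are $\pi^2/6$, $-2\zeta(3)$ and $\pi^4/15$, and the stated values of $1/v$ follow. In particular, $P\chi_0=0$, $P\chi_0^2=v$, and $\chi_\eta$ equals $v\,\partial_a\ell_\eta$ plus a fixed linear combination of the $b$-scores.

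Put $\kappa=1/\gamma_0$ if $\gamma_0>0$ and $\kappa=1$ if $\gamma_0=0$. Define
\[
 t_n=\begin{cases}n^{-1/(\kappa+2)}&\text{if }\gamma_0\ge0,\\ (\log n/n)^{1/2}&\text{if }\gamma_0<0,\end{cases}
 \qquad r_n=nt_n^2.
\]
Choose $\beta\in(1,2]$ with $\beta\gamma_0>-1/2$, and let
\[
 A_n=\{x:n^{-\beta}\le u_0(x)\le2\log n\},\qquad T_n=\Pn(\chi_0\ind_{A_n}),\qquad w=\max(u_0,-\log u_0).
\]
Since $P(A_n^c)=o(1/n)$, the event $B_n=\{X_1,\ldots,X_n\in A_n\}$ has probability tending to one. By the Cauchy--Schwarz inequality, $\E T_n=o(n^{-1/2})$. Finally, put $D=\max(1,u_0^{\gamma_0})$ if $\gamma_0<0$ and $D=1$ otherwise. For a sufficiently small $\delta>0$ and all large $n$,
\begin{equation}\label{eq:D}
 PD^{2+\delta}<\infty,\qquad t_n\sup_{A_n}D\le n^{-\delta}.
\end{equation}

\begin{lemma}[Pointwise bounds]\label{lem:point}
Fix $K>0$. For all large $n$ and all $\norm\eta\le Kt_n$, the following hold.
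\begin{itemize}
\item[(a)] We have $A_n\subset S_\eta$. On $A_n$, the partial derivatives of $\ell_\eta$ of order $j=1,2,3$ are bounded in absolute value by $(\log n)^CD^j$.
\item[(b)] We have $\chi_\eta(x)\le(\log n)^Cw(x)$ for all $x\in S_\eta\cap S_0$ with $u_0(x)\le n$.
\end{itemize}
\end{lemma}

\begin{proof}
Recall that $\ell_\eta=-\log\sigma-u+(1+\gamma)\log u$, and note that $w\ge1/2$.

\medskip\noindent\textit{Case $\gamma_0\ne0$.}
Let $y_0=|x-\omega(\theta_0)|$. On $A_n$ we have $1/y_0=|\gamma_0|u_0^{\gamma_0}/\sigma_0\le(\log n)^CD$ and $|\log y_0|\le C\log n$. By \eqref{eq:D}, it follows that $A_n\subset S_\eta$ and that $y/y_0\to1$ and $u/u_0\to1$ uniformly. The derivatives of $\log u$ of order $j$ are $O(\log n+y_0^{-j})$. This proves (a).

For (b), the $b$-scores in \eqref{eq:newscores} are $O\{(1+u)(1+|\log u|)\}$. If $\gamma_0>0$, the $a$-score is at most $-cu^{1+\gamma}$ for large $u$, and so dominates them. Hence $\chi_\eta\le C\{1+\log_+(1/u)\}\le C(1+\log_+y_0)\le Cw$. If $\gamma_0<0$, the $a$-score is at most $-cu^\gamma$ for small $u$, and again dominates. Hence $\chi_\eta\le C(1+u\log_+u)$. In this case $u/u_0\to1$ uniformly on $\{1\le u_0\le n\}$. By monotonicity in $x$, we have $u\le2\max(u_0,1)$ on $\{u_0\le n\}$, and (b) follows.

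\medskip\noindent\textit{Case $\gamma_0=0$.}
On $\{n^{-2}\le u_0\le n\}$ we have $|z|\le C\log n$, so $\gamma z\to0$ and $u/u_0\to1$ uniformly. On this set, the derivatives of $\log u=-\int_0^z(1+\gamma t)^{-1}dt$ are bounded by powers of $\log n$. This gives (a), and also (b) when $z\le0$. For $z\ge0$, \eqref{eq:scores} gives
\[
 \chi_\eta\le\frac{C(1+z)}{1+\gamma z}-v(1-u)\Lambda.
\]
If $\gamma\ge0$, this is at most $C(1+z)\le Cw$. If $\gamma<0$, then $u\le e^{-z}$, and by \eqref{eq:Lambda} the right-hand side is negative once $z$ exceeds a constant. For smaller $z$, it is bounded.
\end{proof}

\begin{lemma}[One-sided linearization]\label{lem:lin}
There is $\eps>0$ with the following property. For every $M>0$, there are $K>0$ and events of probability $1-O(e^{-Mr_n})$ on which
\[
 \norm{\hat\eta_n}\le Kt_n,\qquad \hat a_n\le T_n+t_nn^{-\eps}.
\]
On their intersections with $B_n$, we also have $\hat a_n\ge T_n-t_nn^{-\eps}$.
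\end{lemma}

\begin{proof}
We discard finitely many events of probability $O(e^{-Mr_n})$. By Lemma~\ref{lem:dev}, we may assume that $\norm{\hat\eta_n}\le Kt_n$ and $\Pn\chi_{\hat\eta_n}=0$.

\medskip\noindent\textit{Observations in $A_n$.}
The Hessian $\nabla^2\ell_0$ is bounded by $C(1+u_0)^C(1+|\log u_0|)^CD^2$, so it has a finite moment of some order larger than one. Its expectation is $-J$, because $\nabla^2G_\eta(x)$ at $\eta=0$ tends to zero at both ends of the support. Here we use that $1+2\gamma_0>0$. Decreasing $\delta$ if necessary, we get $P(\nabla\chi_0\ind_{A_n})=-e_1+O(n^{-\delta})$.

Let $\xi$ be $D^2\ind_{A_n}$ or a component of $\nabla\chi_0\ind_{A_n}$. Both $\sup|\xi|$ and $P\xi^2$ are at most $(\log n)^C\sup_{A_n}D^2$. By Bernstein's inequality and \eqref{eq:D},
\[
 \Prob\bigl(|\Pn\xi-P\xi|>n^{-\delta/2}\bigr)\le2\exp\{-r_nn^\delta/(\log n)^C\}.
\]
Discard these events. By Lemma~\ref{lem:point}(a), the second-order term in the Taylor expansion of $\Pn(\chi_\eta\ind_{A_n})$ is at most $(\log n)^Ct_n^2\sup_{A_n}D\cdot\Pn(D^2\ind_{A_n})$. Therefore
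\begin{equation}\label{eq:taylor}
 \Pn(\chi_{\hat\eta_n}\ind_{A_n})=T_n-\hat a_n+O(t_nn^{-\delta/2}).
\end{equation}
On $B_n$ the left-hand side vanishes, which gives both inequalities there.

\medskip\noindent\textit{Observations outside $A_n$.}
With $\lambda=1-1/\beta$, we have
\[
 P\exp(\lambda w\ind_{A_n^c})\le1+\int_0^{n^{-\beta}}u^{-\lambda}\,du+\int_{2\log n}^\infty e^{-u/\beta}\,du\le1+\frac4n.
\]
By Markov's inequality, we may assume that $n\Pn(w\ind_{A_n^c})\le Mr_n/\lambda$. For large $n$, this implies $u_0(X_i)\le n$ for all $i\le n$. Lemma~\ref{lem:point}(b) then gives
\[
 \Pn(\chi_{\hat\eta_n}\ind_{A_n^c})\le(\log n)^Ct_n^2=O(t_nn^{-\delta/2}).
\]
Add this to \eqref{eq:taylor}, use $\Pn\chi_{\hat\eta_n}=0$, and take $\eps=\delta/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Here $r_n=\log n$ and $t_nn^{-\eps}=o(n^{-1/2})$. Since $T_n=\Pn\chi_0$ on $B_n$, Lemma~\ref{lem:lin} gives $\sqrt n\,\hat a_n\dto N(0,v)$. By \eqref{eq:Delta}, $n^{\alpha/2}\Delta_n\dto v^{\alpha/2}Z_+^\alpha$ with $Z$ standard normal.

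Take $M>\alpha/2$. Off an event of probability $o(n^{-\alpha/2})$, we have $n^{\alpha/2}\Delta_n\le(\sqrt n|T_n|+1)^\alpha$. The summands of $T_n$ have bounded variance and are uniformly $o(\sqrt n)$. By Bernstein's inequality, every moment of $\sqrt nT_n$ is bounded in $n$. As $\Delta_n\le1$, the expectations converge. Finally, $\E Z_+^\alpha=2^{\alpha/2}\Gamma((\alpha+1)/2)/(2\sqrt\pi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and (ii)]
Both unconditionally and conditionally on $B_n$, the summands of $T_n$ are i.i.d.\ and bounded by $(\log n)^C$, with mean $o(n^{-1/2})$ and variance tending to $v$. Under either law, $r_n^{-1}\log\E\exp(\lambda r_nT_n/t_n)\to\lambda^2v/2$ for all real $\lambda$. The G\"artner--Ellis theorem and Lemma~\ref{lem:lin} yield
\begin{equation}\label{eq:mdp}
 r_n^{-1}\log\Prob(\hat a_n>st_n)\to-\frac{s^2}{2v},\qquad s>0.
\end{equation}
The upper bound uses the unconditional law and the lower bound the conditional one.

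On the events of Lemma~\ref{lem:lin}, $-\log\Delta_n=(1+o(1))\hat a_n^{-\kappa}$ uniformly when $\hat a_n>0$. For $\gamma_0>0$, this is \eqref{eq:Delta}. For $\gamma_0=0$, it follows from $\omega(\hat\theta_n)=\hat\mu_n+\hat\sigma_n/\hat a_n$ and the exponential right tail of $G_{\theta_0}$. When $\hat a_n\le0$, we have $\Delta_n=0$ if $\gamma_0>0$, and $\Delta_n\le\exp(-e^{c/t_n})$ if $\gamma_0=0$. These contributions are negligible.

Note that $t_n^{-\kappa}=r_n$. The minimum
\[
 m_*=\min_{s>0}\Bigl(\frac{s^2}{2v}+s^{-\kappa}\Bigr)=\Bigl(1+\frac\kappa2\Bigr)(\kappa v)^{-\kappa/(\kappa+2)}
\]
is attained at $s_*=(\kappa v)^{1/(\kappa+2)}$. Take $M>m_*$. Restricting $\E\Delta_n$ to $\{\hat a_n>s_*t_n\}$ and using \eqref{eq:mdp}, we get $\liminf r_n^{-1}\log q_n\ge-m_*$. Conversely, for any partition $0=s_0<\cdots<s_k=K$,
\[
 q_n\le O(e^{-Mr_n})+\sum_{j=1}^k\Prob(\hat a_n>s_{j-1}t_n)\exp\{-(1+o(1))r_ns_j^{-\kappa}\}.
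\]
Apply \eqref{eq:mdp} and let the mesh tend to zero. We obtain $\log q_n\sim-m_*r_n$, which is (i) for $\kappa=1/\gamma_0$ and (ii) for $\kappa=1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main} in the non-regular case}\label{app:nonreg}

Let $1<\alpha\le2$ and $t_n=(\log n/n)^{1/2}$. The variables $Y_i=|\gamma_0|\{\omega(\theta_0)-X_i\}/\sigma_0$ satisfy $\Prob(Y_i>y)=e^{-y^\alpha}$. Write $Y_{1:n}$ for the smallest of the first $n$, so that $nY_{1:n}^\alpha$ is standard exponential. Near $\theta_0$, the model for $Y_i$ has density
\[
 \rho\tau(y-a)^{\rho-1}\exp\{-\tau(y-a)^\rho\},\qquad y>a,
\]
and we take $b=(\rho-\alpha,\tau-1)$. Put $\nu=\E Y^{-1}=\frac\alpha{\alpha-1}\E Y^{\alpha-1}$ and
\[
 \Psi_n(s)=\Pn\frac1{Y-s}-\nu,\qquad
 R_n=\frac{\hat\rho_n\hat\tau_n}{\hat\rho_n-1}\,\Pn(Y-\hat a_n)^{\hat\rho_n-1}-\nu,
\]
where $1/(Y_i-s)$ is read as $+\infty$ if $Y_i\le s$. The score equation for $a$ is $\Psi_n(\hat a_n)=R_n$. Since $\Psi_n$ is strictly increasing where it is finite, we have, off the exceptional event of Appendix~\ref{app:dev},
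\begin{equation}\label{eq:switch}
 \hat a_n>s\quad\Longleftrightarrow\quad\Psi_n(s)<R_n.
\end{equation}

\begin{lemma}\label{lem:R}
We have $R_n=O_\Prob(\norm{\hat\eta_n}+n^{-1/2})=O_\Prob(t_n)$. Moreover, there are $K>0$ and events $E_n$ of probability $1-O(n^{-2})$ on which \eqref{eq:switch} holds, $\hat a_n\le Kt_n$, and $\hat a_n>0$ implies $R_n\le Kt_n$.
\end{lemma}

\begin{proof}
For small $\eta$ and $y>\max(a,0)$,
\[
 |(y-a)^{\rho-1}-y^{\rho-1}|\le C|a|(y^{-1}+y),\qquad
 |y^{\rho-1}-y^{\alpha-1}|\le C|\rho-\alpha|(1+y^\alpha).
\]
For $\rho\le2$, the first bound follows from $|(1+s)^{\rho-1}-1|\le|s|$, $s\ge-1$. For $\rho>2$, it follows from the mean value theorem. These bounds and Lemma~\ref{lem:dev} prove the first claim. If $a>0$, then $(y-a)^{\rho-1}\le y^{\rho-1}$. Thus $\hat a_n>0$ implies
\[
 R_n\le C\norm{\hat\eta_n}\,\Pn(1+Y^\alpha)+C|\Pn Y^{\alpha-1}-\E Y^{\alpha-1}|.
\]
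Apply Lemma~\ref{lem:dev}, and Bernstein's inequality to the sub-exponential variables $Y^\alpha$ and $Y^{\alpha-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(v)]
Fix $t>0$, and put $s=(t/n)^{1/\alpha}$ and $V_n(t)=ns\Psi_n(s)$. Since $\alpha<2$, we have $ns^2\to0$ and $nsR_n=o_\Prob(1)$. For purely imaginary $\lambda$, the substitution $Y=sy$ and dominated convergence give
\begin{equation}\label{eq:cf}
 \E\bigl[e^{-\lambda s/(Y-s)};Y>s\bigr]=1-\lambda s\nu+\frac tn\{\varphi_\alpha(\lambda)+o(1)\}.
\end{equation}
Hence $\E[e^{-\lambda V_n(t)};Y_{1:n}>s]\to e^{t\varphi_\alpha(\lambda)}$, while $\Prob(Y_{1:n}>s)=e^{-t}$. Substituting $x=1/(y-1)$ in \eqref{eq:phi}, we find
\[
 1+\varphi_\alpha(\lambda)=\frac{\alpha\lambda}{\alpha-1}
 +\int_0^\infty\Bigl(e^{-\lambda x}-1+\frac{\lambda x}{1+x}\Bigr)\frac{\alpha(1+x)^{\alpha-1}}{x^{\alpha+1}}\,dx.
\]
This is a L\'evy--Khintchine formula. It defines a L\'evy process $W$ of unbounded variation, without positive jumps, such that $\E e^{\lambda W_t}=e^{t\{1+\varphi_\alpha(\lambda)\}}$. Conditionally on $Y_{1:n}>s$, we have shown that $V_n(t)\dto-W_t$. The law of $W_t$ has no atoms, because the L\'evy measure is infinite. By \eqref{eq:switch},
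\begin{equation}\label{eq:law}
 \Prob\{n(\hat a_n)_+^\alpha>t\}\to e^{-t}\,\Prob(W_t>0).
\end{equation}
Since $n(\hat a_n)_+^\alpha\le nY_{1:n}^\alpha$, equation \eqref{eq:Delta} shows that $n\Delta_n$ is uniformly integrable and that
\[
 nq_n\to\int_0^\infty e^{-t}\,\Prob(W_t>0)\,dt.
\]

We now use a result from fluctuation theory \citep[Corollary~8.9]{kyp}. Let $W$ be a L\'evy process without positive jumps and with non-monotone paths. For $r>0$, let $\lambda(r)$ be the positive solution of $\log\E e^{\lambda W_1}=r$. Then the measure $\int_0^\infty e^{-rt}\,\Prob(W_t\in dx)\,dt$ has density $\lambda'(r)e^{-\lambda(r)x}$ on $(0,\infty)$. In our case, $\lambda(1)=\lambda_\alpha$ and $\lambda'(1)=1/\varphi_\alpha'(\lambda_\alpha)$. Integrating over $x>0$ gives $c_\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iv)]
Let $\alpha=2$ and $\delta_n=(n\log n)^{-1/2}=t_n/\log n$.

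\medskip\noindent\textit{Weak convergence.}
We have $\Prob(Y^{-1}>x)\sim x^{-2}$. The classical limit theorems for sums with such tails give
\[
 Z_n=\Psi_n(0)/t_n\dto N(0,1),\qquad \Pn Y^{-2}/\log n\to1\quad\text{in probability}.
\]
As $\delta_n=o_\Prob(Y_{1:n})$, it follows that, for fixed $x\in\R$,
\begin{equation}\label{eq:crit}
 \Psi_n(x\delta_n)/t_n=Z_n+x+o_\Prob(1).
\end{equation}
With \eqref{eq:switch} and $R_n=O_\Prob(t_n)$, this yields $\hat a_n=O_\Prob(\delta_n)$. In particular, $|\hat a_n|\le Y_{1:n}/2$ with probability tending to one.

For small $\eta$ with $|a|\le y/2$, the first derivatives of $\nabla_b\ell_\eta(y)$ with respect to $\eta$ are continuous and bounded by the integrable function $C(y^{-1}+y^3)$. Expand the score equations for $b$ along the segment from $0$ to $\hat\eta_n$. The law of large numbers and dominated convergence give
\[
 0=\Pn\nabla_b\ell_0+O_\Prob(\hat a_n)-\{J_b+o_\Prob(1)\}\hat b_n,
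\]
where $J_b$ is the non-singular information matrix of the two-parameter Weibull family. Hence $\hat b_n=O_\Prob(n^{-1/2})$, and Lemma~\ref{lem:R} improves to $R_n=o_\Prob(t_n)$. Now \eqref{eq:switch} and \eqref{eq:crit} give $\hat a_n/\delta_n\dto N(0,1)$.

\medskip\noindent\textit{Uniform integrability.}
Take $K$ and $E_n$ from Lemma~\ref{lem:R}. Let $x\ge12K$ and $s=x\delta_n$. We bound $\Prob(\hat a_n>s,E_n)$, which is zero unless $s\le Kt_n$. For such $s$, put
\[
 H=(Y^{-1}+sY^{-2})\,\ind(Y>Kt_n).
\]
On $\{\hat a_n>s\}\cap E_n$, we have $\Pn H\le\Psi_n(s)+\nu\le\nu+Kt_n$. On the other hand, $\E[Y^{-2};Y>Kt_n]\sim\log n$ and $\E[Y^{-1};Y\le Kt_n]\le2Kt_n$. For large $n$, uniformly in $x$, we thus have
\[
 \E H\ge\nu-2Kt_n+xt_n/2\ge\nu+Kt_n+xt_n/4,\qquad \E H^2\le8\log n.
\]
For nonnegative variables, $\Prob(\Pn H\le\E H-d)\le\exp\{-nd^2/(2\E H^2)\}$. This follows from Chernoff's bound and $e^{-h}\le1-h+h^2/2$ for $h\ge0$. Consequently,
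\[
 \Prob(\hat a_n>x\delta_n,\ E_n)\le e^{-x^2/256},\qquad x\ge12K.
\]
Since $\Prob(E_n^c)=o(\delta_n^2)$, equation \eqref{eq:Delta} shows that $\Delta_n/\delta_n^2$ is uniformly integrable. Its weak limit is $Z_+^2$ with $Z$ standard normal, and $\E Z_+^2=1/2$.
\end{proof}

\section{Remaining proofs}\label{app:rest}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Only $\gamma_0\le-1/2$ needs an argument. Put $\Pi_n=\sum_{j\le n}q_j$, which is asymptotic to $\frac12\log\log n$ or to $c_\alpha\log n$. The martingale $N_n-\sum_{j\le n}\Delta_j$ has variance at most $\Pi_n$. So it suffices to show that $\Pi_n^{-1}\sum_{j\le n}q_j\xi_j\to1$ in $L_1$, where $\xi_j=\Delta_j/q_j$. By Appendix~\ref{app:nonreg}, the $\xi_j$ are uniformly integrable, and they converge weakly to a law without atoms in $(0,\infty)$.

Let $j\to\infty$ and $k/j\to\infty$, and fix $x>0$. By \eqref{eq:switch}, the event $\{\xi_k>x\}$ differs by an event of probability $o(1)$ from $\{V_k(c_\alpha x)<0\}$ if $\alpha<2$, and from $\{Z_k<-\sqrt{x/2}\}$ if $\alpha=2$. Both $V_k(c_\alpha x)$ and $Z_k$ are sums of $k$ i.i.d.\ terms, and the first $j$ terms contribute $o_\Prob(1)$. For $V_k$ this follows from \eqref{eq:cf}. For $Z_k$, their contribution is $Z_j\{j\log j/(k\log k)\}^{1/2}$. The limit laws of these sums have no atoms in $\R$. Hence $\{\xi_k>x\}$ differs by an event of probability $o(1)$ from an event independent of $X_1,\ldots,X_j$. Integrating over the levels, we get, for each $B>0$,
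\[
 \operatorname{cov}\{\min(\xi_j,B),\min(\xi_k,B)\}\to0.
\]

For fixed $L$, the pairs $j\le k\le n$ with $j\le L$ or $k\le Lj$ have total weight $\sum q_jq_k=O(\Pi_n)=o(\Pi_n^2)$. Therefore the variance of $\Pi_n^{-1}\sum_{j\le n}q_j\min(\xi_j,B)$ tends to zero. Let $B\to\infty$ and use uniform integrability. Finally, $N_n$ is nondecreasing, so its divergence in probability implies $N_\infty=\infty$ almost surely.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
The functions $\ell_\theta$ are uniformly bounded above and continuous in $\theta$, with values in $[-\infty,\infty)$. As $P$ has full support, $P\ell_\theta=-\infty$ whenever $\gamma\ne0$. Thus $\theta_*$ is the unique maximizer of $P\ell_\theta$ over the compact set $\Theta$. By Wald's consistency theorem \citep[Theorem~5.14]{vdV}, $\hat\theta_n\to\theta_*$ in probability.

\medskip\noindent\textit{The expected shape score is negative.}
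Let $\bar H$ and $h$ be the survival function and the hazard rate of $U=u_{\theta_*}(X_1)$. We have $h(u)=m\sigma_*u^{-1}(\Phi'/\Phi)(\mu_*-\sigma_*\log u)$. The second derivative of $\log(\Phi'/\Phi)$ at $x$ is $-\operatorname{var}(Z\mid Z\le x)$, with $Z$ standard normal. So $\log h$ is a strictly concave function of $\log u$.

Up to nonzero factors, the scores for $\mu$ and $\sigma$ at $\theta_*$ are $g'(U)-g(U)$ with $g=u$ and $g=u\log u$. The score for $\gamma$ is $g'(U)-g(U)$ with $g=u(\log u)^2/2$. In each case,
\[
 \E\{g'(U)-g(U)\}=\int_0^\infty g'(u)\{h(u)-1\}\bar H(u)\,du.
\]
The first two scores have mean zero, so $(h-1)\bar H$ is orthogonal to $1$ and $\log u$. It must therefore change sign at least twice. By concavity, it is positive on an interval $(u_1,u_2)$ with $0<u_1<u_2<\infty$, and negative outside $[u_1,u_2]$. Hence
\[
 P\partial_\gamma\ell_{\theta_*}=\frac12\int_0^\infty\log\frac u{u_1}\,\log\frac u{u_2}\,\{h(u)-1\}\bar H(u)\,du=:-2d<0.
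\]

\medskip\noindent\textit{The fitted endpoint is close to the sample maximum.}
Let $C_\theta=\{x\in S_\theta:z>0,\ 1+\gamma z<1/2\}$. By \eqref{eq:scores} and \eqref{eq:Lambda}, $\partial_\gamma\ell_\theta$ is at most $z^2/(1+\gamma z)$ for $z\ge0$ and at most $|z|/(1+\gamma z)$ for $z\le0$. It is negative if $\gamma>0$ and $z\le-2$, since then $u\ge e^2$. For $\theta$ near $\theta_*$, it follows that $\partial_\gamma\ell_\theta(x)\le C(1+x^2)$ on $S_\theta\setminus C_\theta$. By monotone convergence, some neighbourhood $O$ of $\theta_*$ satisfies
\[
 P\sup_{\theta\in O}\bigl(\partial_\gamma\ell_\theta\,\ind_{S_\theta\setminus C_\theta}\bigr)<-d.
\]
The law of large numbers and the score equation for $\gamma$ then give, with probability tending to one,
\begin{equation}\label{eq:force}
 \Pn\bigl(\partial_\gamma\ell_{\hat\theta_n}\ind_{C_{\hat\theta_n}}\bigr)\ge d.
\end{equation}
Write $X_{n:n}$ for the sample maximum and $\hat\omega_n=\omega(\hat\theta_n)$. Inequality \eqref{eq:force} forces $\hat\gamma_n<0$ and $(\hat\mu_n+\hat\omega_n)/2<X_{n:n}<\hat\omega_n$. For large $X_{n:n}$, we then have $C_{\hat\theta_n}\subset(X_{n:n}/3,\infty)$. Since $1+\gamma z=(\omega-x)/(\omega-\mu)$, the score of an observation in $C_{\hat\theta_n}$ is at most $CX_{n:n}^3/(\hat\omega_n-X_{n:n})$. As $X_{n:n}/\sqrt{2\log n}\to1$ in probability, \eqref{eq:force} yields
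\[
 \hat\omega_n-X_{n:n}\le CX_{n:n}^3\,\Pn(X>X_{n:n}/3)=O_\Prob(n^{-1/10}).
\]

The hazard rate of $F=\Phi^m$ is $O(x)$ as $x\to\infty$. Thus $\{1-F(\hat\omega_n)\}/\{1-F(X_{n:n})\}\to1$ in probability. Both $n\Delta_n$ and $n\Delta_n\ind(\hat\gamma_n<0)$ therefore converge weakly to the standard exponential law. They are dominated by $n\{1-F(X_{n:n})+F(\min_{i\le n}X_i)\}$, which is bounded in $L_2$, so their expectations tend to one. The conditional probability in the proposition equals $(n+1)\E\{\Delta_n\ind(\hat\gamma_n<0)\}$.
\end{proof}

\end{document}
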